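\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PL}{P_{\rm loss}}

\title{\bf An elementary proof of the loss asymptotics\\ for the M/G/1/N queue with vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhao found the rate at which the loss probability of the M/G/1/N queue with exhaustive service and multiple vacations approaches its limit as $N\to\infty$. Their results cover traffic intensity $\rho<1$ under light-tail or regular-variation conditions, $\rho=1$ when the service time has finite variance or a power-law density, and $\rho>1$. We derive these results from one discrete renewal equation and two short lemmas on non-negative sequences, all proved here. No Tauberian theorem, location of complex roots or tail estimate for the infinite-buffer queue is needed. One boundary case of the published light-tailed theorem is false as stated. We give a counterexample and a condition under which that case holds.
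\end{abstract}

\section{Introduction}

The loss probability $\PL(N)$ of a queue that holds at most $N$ customers is the long-run fraction of arrivals that are turned away. Since it rarely has a usable closed form, one asks how it behaves for large $N$. Liu and Zhao \cite{LZ} answered this question for a single-server queue with vacations. The purpose of this paper is to prove their result more simply.

In this model, written M/G/1/N-(V,\,E), customers arrive in a Poisson stream of rate $\lambda$, and those who find $N$ customers present are lost. Service times are distributed as $S$. The server works until nobody is left, and then takes vacations, each distributed as $V$, until it returns to find a customer waiting. Arrivals, service times and vacations are all independent. We assume $0<E[S],E[V]<\infty$ and put $\rho=\lambda E[S]$. Let $X$ and $Y$ be the numbers of arrivals, lost or not, during a service and during an independent vacation. We write
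\[
a_n=P(X=n),\qquad \nu_n=P(Y=n).
\]
The generating functions of these sequences are $a(z)=E[e^{\lambda(z-1)S}]$ and $\nu(z)=E[e^{\lambda(z-1)V}]$, with radii of convergence $R_S$ and $R_V$. In \cite{LZ} they are called $S^*(\lambda-\lambda z)$ and $V^*(\lambda-\lambda z)$.

For the queue without vacations, Baiocchi \cite{Bai} obtained the geometric rates, and the rate $1/N$ when $\rho=1$ and $E[S^2]<\infty$. Abramov \cite{Ab02,Ab07} gave short derivations of results of this kind by quoting an asymptotic theorem of Tak\'acs and Tauberian theorems of Postnikov. Masuyama, Katsumata and Kimura \cite{MKK} treat the stable subexponential case for finite M/G/1-type chains through deviation matrices. The proof in \cite{LZ} starts from a loss formula of Frey and Takahashi \cite{FT} and then changes tools from case to case. It uses singularity analysis, expansion at a dominant pole, three propositions of Asmussen, Kl\"uppelberg and Sigman \cite{AKS} on infinite-buffer vacation queues, and two Tauberian theorems.

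Our proof has three steps. (1) Balancing the flow across a level gives a renewal equation $u=a*g+h*u$ with kernel $h_n=P(X>n)$, and $\PL(N)$ is a fractional linear function of $u_0+\dots+u_{N-1}$. (2) One lemma treats kernels of mass less than one, and another treats kernels of mass one. (3) Each case follows by substitution into one of these lemmas, after multiplying the equation by a geometric sequence or taking tail sums if necessary. The Appendix translates the hypotheses on $S$ and $V$ into statements about coefficients. Complex variables occur only there, because one hypothesis in \cite{LZ} is stated in the complex plane. Apart from basic probability and analysis, the proofs of the main theorems quote only two standard properties of regular variation.

Theorems \ref{t1}--\ref{t4} below are the main results of \cite{LZ}, with the same numbering and constants. The only added hypothesis is in Theorem \ref{t1}(i). It matters only if $R_S=R_V$ and the singularity of $\nu$ has order less than one, and Example \ref{ex} shows that the published statement can then fail.

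The ingredients are classical; our contribution is the reduction of all the cases to them, together with the correction. The renewal equation is a scalar form of Ramaswami's recursion \cite{Ram}; see also Willmot \cite{Wil} on the M/G/1 queue length. The factor $g$ expresses the vacation decomposition \cite{Fuh}. Geometric rescaling of a renewal equation is standard \cite[Chapter XI]{Fel}. The origins of the lemmas are given after their proofs.

Section 2 carries out steps (1) and (2), and Section 3 proves the main theorems. Section 4 deals with queues without vacations, and Section 5 concludes.

\section{Connection with a renewal equation}

Sequences are non-negative, indexed by $n\ge0$, and zero at negative indices. We use the notation
\[
x(z)=\sum_n x_nz^n,\quad (x*y)_n=\sum_k x_ky_{n-k},\quad
S_x(n)=\sum_{k<n}x_k,\quad \bar x_n=\sum_{k>n}x_k .
\]
Put $h=\bar a$ and $g=\bar\nu/(\lambda E[V])$. All terms of $h$ and $g$ are positive, and
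\[
h_0=1-a_0<1,\qquad h(1)=\rho,\qquad h'(1)=\tfrac12\lambda^2E[S^2],\qquad g(1)=1 .
\]
Summing geometric series gives, for $z\neq1$,
\begin{equation}\label{gf}
h(z)-1=\frac{a(z)-z}{z-1},\qquad g(z)=\frac{\nu(z)-1}{\lambda E[V](z-1)} .
\end{equation}
Since $h_0<1$, the renewal equation
\begin{equation}\label{ren}
u=a*g+h*u
\end{equation}
determines a unique non-negative sequence $u$, term by term.

\begin{lemma}\label{loss}
For every $N\geq1$,
\begin{equation}\label{exact}
\PL(N)=1-\frac{S_u(N)}{1+\rho S_u(N)} .
\end{equation}
If $\rho<1$, then $u(1)=1/(1-\rho)$ and
\begin{equation}\label{sub}
\PL(N)\sim(1-\rho)^2\,\bar u_{N-1}.
\end{equation}
If $\rho\ge1$, then
\begin{equation}\label{sup}
\PL(N)-\Big(1-\frac1\rho\Big)\sim\frac1{\rho^2S_u(N)} .
\end{equation}
\end{lemma}

\begin{proof}
The number of customers left by successive departures is an irreducible Markov chain on $\{0,\dots,N-1\}$. Let $\pi$ be its stationary distribution. Subject to truncation at $N-1$, it moves from $k\ge1$ to $k-1+X$, and from $0$ to $Y^+-1+X$, where $Y^+$ is $Y$ conditioned to be positive. For $1\le n<N$, equating the flows out of and into $\{n,\dots,N-1\}$ gives
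\[
(1-h_0)\pi_n=\pi_0P(X+Y^+>n)+\sum_{k=1}^{n-1}\pi_kh_{n-k}.
\]
Conditioning on $X$ shows that $P(X+Y^+>n)=h_n+\kappa(a*g)_n$, where $\kappa=\lambda E[V]/(1-\nu_0)$. Hence
\[
\pi_n=\kappa\pi_0(a*g)_n+(h*\pi)_n ,
\]
and this also holds for $n=0$, because $\kappa g_0=1$. Thus $\pi_n=\kappa\pi_0u_n$ for $n<N$, and so $\kappa\pi_0=1/S_u(N)$.

By Wald's identity, a run of vacations lasts $E[V]/(1-\nu_0)=\kappa/\lambda$ on average. The mean time between departures is therefore $(\rho+\kappa\pi_0)/\lambda$. Its reciprocal equals the admission rate $\lambda(1-\PL(N))$, which gives (\ref{exact}).

Summing (\ref{ren}) gives $S_u(N)\le1+\rho S_u(N)$ and $u(1)=1+\rho u(1)$. If $\rho<1$, then $u(1)=1/(1-\rho)$, and (\ref{exact}) equals $(1-\rho)\bar u_{N-1}/(1+\rho S_u(N))$. If $\rho\ge1$, then $u(1)=\infty$, and the left side of (\ref{sup}) equals $1/(\rho+\rho^2S_u(N))$. Both asymptotic relations follow.
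\end{proof}

The next two lemmas concern a general equation $x=y+f*x$, first with $f(1)<1$ and then with $f(1)=1$.

\begin{lemma}\label{def}
Let $w$ be a positive regularly varying sequence, and let $y_n/w_n\to b\in[0,\infty)$. Let $f$ be summable, with
\begin{equation}\label{far}
\sum_{n/2<k\le n}f_kw_{n-k}=o(w_n).
\end{equation}
\begin{description}
\item[(i)] We have $(f*y)_n/w_n\to f(1)b$.
\item[(ii)] If $f(1)<1$ and $x=y+f*x$, then $x_n/w_n\to b/(1-f(1))$.
\end{description}
\end{lemma}

\begin{proof}
Let $x$ be any sequence with $x/w$ bounded. By (\ref{far}),
\[
\frac{(f*x)_n}{w_n}=\sum_{k\le n/2}f_k\,\frac{w_{n-k}}{w_n}\,\frac{x_{n-k}}{w_{n-k}}+o(1).
\]
The ratios $w_{n-k}/w_n$ in the sum are uniformly bounded and tend to $1$ for each $k$, by (R1) of the Appendix. Fatou's lemma, applied from both sides, gives
\begin{equation}\label{fatou}
f(1)\liminf\frac{x}{w}\le\liminf\frac{f*x}{w}\le\limsup\frac{f*x}{w}\le f(1)\limsup\frac{x}{w}.
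\end{equation}
Taking $x=y$ proves (i).

For (ii), fix $q\in(f(1),1)$. By (i), there is $n_0$ with $(f*w)_n\le qw_n$ for $n>n_0$. Choose $M$ so that $y\le(1-q)Mw$ and $x_n\le Mw_n$ for $n\le n_0$. Then $x_n\le Mw_n$ for all $n$, the induction step being
\[
(1-f_0)x_n\le(1-q)Mw_n+(q-f_0)Mw_n .
\]
So (\ref{fatou}) applies to $x$. It yields $\limsup x/w\le b+f(1)\limsup x/w$ and $\liminf x/w\ge b+f(1)\liminf x/w$, which proves (ii).
\end{proof}

\begin{lemma}\label{prop}
Let $x=y+f*x$, where all $f_k>0$, $f(1)=1$ and $0<y(1)<\infty$.
\begin{description}
\item[(i)] If $f'(1)<\infty$, then $x_n\to y(1)/f'(1)$.
\item[(ii)] If $\bar f_n\sim Cn^{-\beta}$ with $C>0$ and $0<\beta<1$, then
\[
S_x(n)\sim\frac{y(1)\,n^\beta}{C\,\Gamma(1+\beta)\Gamma(1-\beta)} .
\]
\item[(iii)] If $\bar f_n\sim C/n$ with $C>0$, then $S_x(n)\sim y(1)\,n/(C\ln n)$.
\end{description}
\end{lemma}

\begin{proof}
Summing the equation from $0$ to $n$ gives
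\begin{equation}\label{summed}
(\bar f*x)_n=y_0+\dots+y_n\longrightarrow y(1).
\end{equation}
In particular, $x$ is bounded by $y(1)/\bar f_0$. It is not summable, since $x(1)=y(1)+x(1)$.

(i) Let $M=\limsup x_n$, and let $n$ run through a subsequence on which $x_n\to M$. For fixed $j$,
\[
f_jx_{n-j}=x_n-y_n-\sum_{k\ne j}f_kx_{n-k}.
\]
By Fatou's lemma, the lower limit of the right side is at least $M-(1-f_j)M=f_jM$. Hence $x_{n-j}\to M$ for every $j$. Since $\sum_j\bar f_j=f'(1)$, dominated convergence in (\ref{summed}) gives $Mf'(1)=y(1)$. The same argument with the inequalities reversed applies to $\liminf x_n$.

(ii) Put $t_n=(n+1)^{\beta-1}$. Comparison with a Riemann sum gives
\[
(\bar f*t)_n\to C\int_0^1v^{-\beta}(1-v)^{\beta-1}dv=C\,\Gamma(\beta)\Gamma(1-\beta).
\]
If $p$ is bounded and not summable, and $q_n\to q_\infty>0$, then $(p*q)_n\sim q_\infty S_p(n)$, since any finite set of terms of $q$ contributes only $O(1)$. Apply this to both sides of $x*(\bar f*t)=t*(\bar f*x)$ to get
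\[
C\,\Gamma(\beta)\Gamma(1-\beta)S_x(n)\sim y(1)S_t(n)\sim y(1)n^\beta/\beta .
\]

(iii) The sequence $m_n=\bar f_0+\dots+\bar f_n\sim C\ln n$ is increasing, and $(m*x)_n\sim y(1)n$ by (\ref{summed}). For every $j\geq 0$,
\[
\frac{(m*x)_{n-1}}{m_n}\le S_x(n)\le\frac{(m*x)_{n+j}}{m_j}.
\]
Take $j=\lceil\varepsilon n\rceil$, and let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
Lemma \ref{def} is an easy relative of results in \cite{CNW,EO}. Lemma \ref{prop}(i) and its subsequence argument are due to Erd\H{o}s, Feller and Pollard \cite{EFP}; the argument is short here because every $f_k$ is positive. Parts (ii) and (iii) are known, and are usually deduced from Karamata's Tauberian theorem \cite{Fel}. The proof of (ii) instead imitates Abel's solution of his integral equation. The bounds in (iii) are a variant of Erickson's truncated-mean inequality \cite{Eri}.
\end{remark}

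Multiplying the $n$th term of every sequence by $\zeta^n$ preserves convolutions. Suppose that $\zeta>0$, that $h(\zeta)=1$, and that $h'(\zeta)$ and $g(\zeta)$ are finite. Then $a(\zeta)=\zeta$. Lemma \ref{prop}(i), with $f_n=\zeta^nh_n$ and $y_n=\zeta^n(a*g)_n$, gives
\begin{equation}\label{tilt}
\zeta^nu_n\to K(\zeta):=\frac{g(\zeta)}{h'(\zeta)} .
\end{equation}
By (\ref{gf}) and the values at $1$ listed before it,
\begin{equation}\label{K}
K(\zeta)=\frac{1-\nu(\zeta)}{\lambda E[V]\,[1-a'(\zeta)]}\quad(\zeta\neq1),\qquad K(1)=\frac2{\lambda^2E[S^2]} .
\end{equation}

\section{Asymptotics for the M/G/1/N-(V,\,E)-queue}

By (\ref{gf}), a positive number $z\neq1$ solves $a(z)=z$ exactly when $h(z)=1$. As $h$ is strictly increasing, there is at most one such number.

\subsection{The case $\rho<1$}

We begin with light tails. The term $\Delta(r)$-domain is explained in Definition \ref{delta}.

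\begin{theorem}\label{t1}
Let $\rho<1$ and $r=\min\{R_S,R_V\}>1$.
\begin{description}
\item[(i)] Let $r=R_V$ and $a(r)<r$. Suppose that $\nu$ continues analytically to a $\Delta(r)$-domain, in which $\nu(z)\sim c(r-z)^{-\theta}$ as $z\to r$, with $c,\theta>0$. If $\theta<1$ and $R_S=R_V$, suppose also that $r^na_n=o(1/n)$. Then
\begin{equation}\label{r1}
\lim_{N\to\infty}N^{1-\theta}r^N\PL(N)=\frac{c(1-\rho)^2a(r)}{r^{\theta-1}\Gamma(\theta)\lambda E[V](r-1)[r-a(r)]}.
\end{equation}
\item[(ii)] Let $r=R_S$ and $r<a(r)\le\infty$. Then $a(z)=z$ has a unique root $z_1\in(1,r)$, and
\[
\lim_{N\to\infty}z_1^N\PL(N)=\frac{z_1(1-\rho)^2[1-\nu(z_1)]}{\lambda E[V](z_1-1)[1-a'(z_1)]}.
\]
\end{description}
\end{theorem}

\begin{proof}
(i) By (\ref{gf}), Lemma \ref{transfer} applies to $g$ and gives
\begin{equation}\label{w}
w_n:=r^ng_n\sim\frac{c\,n^{\theta-1}}{\lambda E[V](r-1)r^\theta\Gamma(\theta)} .
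\end{equation}
The sequences $r^na_n$ and $r^nh_n$ have sums $a(r)<\infty$ and $h(r)<1$. Both satisfy (\ref{far}). For $\theta\ge1$, this is because $\max_{j\le n}w_j=O(w_n)$. For $\theta<1$, we have $r^na_n=o(1/n)$, either by assumption or because $R_S>r$. Hence also $r^nh_n=o(1/n)$, while $S_w(n)=O(nw_n)$.

Multiply (\ref{ren}) by $r^n$ and apply both parts of Lemma \ref{def}. This gives
\[
r^nu_n\sim\frac{a(r)}{1-h(r)}\,w_n=\frac{(r-1)a(r)}{r-a(r)}\,w_n .
\]
In particular $u_{n+1}/u_n\to1/r$, so $\bar u_{N-1}\sim u_N\,r/(r-1)$. Substitution in (\ref{sub}) gives (\ref{r1}).

(ii) The root exists because $h(1)<1<h(r)=h(r-)$. Since $z_1<r$, relation (\ref{tilt}) applies, and $\bar u_{N-1}\sim K(z_1)z_1^{1-N}/(z_1-1)$. Now use (\ref{sub}) and (\ref{K}).
\end{proof}

\begin{remark}
The condition $r^na_n=o(1/n)$ does not appear in \cite{LZ}. The proof there tacitly takes $a$ to be analytic in a $\Delta(r)$-domain and continuous at $r$. That property implies our condition \cite[Theorem VI.3]{FS}, but it can fail when $R_S=R_V$. The following example, which is not used elsewhere, shows that some extra condition is needed for every $\theta\in(0,1)$.
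\end{remark}

\begin{example}\label{ex}
Let $\lambda=1$, and let $V$ be gamma distributed with shape $\theta\in(0,1)$ and rate $1$, so that $\nu(z)=(2-z)^{-\theta}$. With probability $1-\varepsilon$, let $S$ be uniform on $[0,1/10]$. With probability $\varepsilon$, let it have density proportional to
\[
e^{-x}\sum_{j\ge1}j^{-2}\,\mathbf 1\{4^j\le x\le4^j+1\}.
\]
Then $R_S=R_V=2$. For small $\varepsilon>0$ we have $1+\rho\le E[e^S]=a(2)<2$, so all hypotheses of \cite[Theorem 3.1(i)]{LZ} hold. If $s$ is the density of $S$, then
\[
2^na_n=\int_0^\infty e^{-2x}\frac{(2x)^n}{n!}\,e^xs(x)\,dx .
\]
Put $N_j=2\cdot4^j+2^{j+2}$. By Chebyshev's inequality, a Poisson variable of mean $2x$ with $x\in[4^j,4^j+1]$ lies in $[N_j-2^{j+3},N_j]$ with probability at least $2/3$. So the sum of $2^na_n$ over that interval is at least $c_1j^{-2}$. By (\ref{w}), $2^kg_k\ge c_22^{j(\theta-1)}$ for $0\le k\le2^{j+3}$. Here $c_1,c_2>0$ do not depend on $j$. Since $\bar u_{N-1}\ge u_N\ge(a*g)_N$ and $N_j\geq4^j$,
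\[
N_j^{1-\theta}\,2^{N_j}\,\bar u_{N_j-1}\ge c_1c_2\,j^{-2}\,2^{j(1-\theta)}\to\infty .
\]
By (\ref{sub}), the sequence on the left of (\ref{r1}) is unbounded.
\end{example}

We turn to heavy tails, where a single formula covers three cases.

\begin{theorem}\label{t2}
Let $\rho<1$ and $\alpha>1$, and let $L$ be slowly varying. Suppose that, as $x\to\infty$,
\[
\frac{P(S>x)}{x^{-\alpha}L(x)}\to c_S\in[0,\infty),\qquad
\frac{P(V>x)}{x^{-\alpha}L(x)}\to c_V\in[0,\infty).
\]
Then
\[
\lim_{N\to\infty}\frac{N^{\alpha-1}}{L(N/\lambda)}\PL(N)
=\Big(\frac{(1-\rho)c_V}{E[V]}+\lambda c_S\Big)\frac{\lambda^{\alpha-1}}{\alpha-1}.
\]
\end{theorem}

\begin{proof}
Summable sequences satisfy $\overline{x*y}=y(1)\bar x+x*\bar y$. Taking tail sums in (\ref{ren}) therefore gives a renewal equation with the same kernel:
\begin{equation}\label{tail}
\bar u=\Big(h+a*\bar g+\frac{\bar h}{1-\rho}\Big)+h*\bar u .
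\end{equation}
Choose a positive sequence $w_n\sim\lambda^\alpha n^{1-\alpha}L(n/\lambda)/(\alpha-1)$. By Lemma \ref{mixed},
\[
h_n=O(w_n/n),\qquad \bar h_n/w_n\to c_S,\qquad \bar g_n/w_n\to c_V/(\lambda E[V]).
\]
Also $a_n\le h_{n-1}$ for $n\geq1$. So for $f=a$ and for $f=h$, the sum in (\ref{far}) is $O(w_nS_w(n)/n)$. This is $o(w_n)$ because $w_n\to0$. Both parts of Lemma \ref{def}, applied to (\ref{tail}), now give
\[
\frac{\bar u_n}{w_n}\to\frac1{1-\rho}\Big(\frac{c_V}{\lambda E[V]}+\frac{c_S}{1-\rho}\Big),
\]
and (\ref{sub}) completes the proof.
\end{proof}

\begin{remark}
Parts (i), (ii) and (iii) of \cite[Theorem 3.2]{LZ} are the cases $(c_S,c_V)=(1/c,1)$, $(1,0)$ and $(0,1)$, since $\lambda=\rho/E[S]$.
\end{remark}

\subsection{The case $\rho=1$}

Here $h$ already has mass one.

\begin{theorem}\label{t3}
Let $\rho=1$.
\begin{description}
\item[(i)] If $E[S^2]<\infty$, then $N\PL(N)\to\lambda^2E[S^2]/2$.
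\item[(ii)] Let $S$ have a density $s(x)\sim cx^{-\theta}$ as $x\to\infty$, with $c>0$. If $2<\theta<3$, then
\[
\lim_{N\to\infty}N^{\theta-2}\PL(N)=\frac{c\lambda^{\theta-1}\Gamma(\theta-1)\Gamma(4-\theta)}{(\theta-1)(\theta-2)(3-\theta)} .
\]
If $\theta=3$, then $(N/\ln N)\PL(N)\to c\lambda^2/2$.
\end{description}
\end{theorem}

\begin{proof}
By (\ref{sup}), $\PL(N)\sim1/S_u(N)$. In case (i), relation (\ref{tilt}) with $\zeta=1$ gives $S_u(N)\sim K(1)N$, as required. In case (ii), $P(S>x)\sim cx^{1-\theta}/(\theta-1)$, so Lemma \ref{mixed} gives
\[
\bar h_n\sim\frac{c\lambda^{\theta-1}}{(\theta-1)(\theta-2)}\,n^{-(\theta-2)} .
\]
For $\theta<3$, apply Lemma \ref{prop}(ii) to (\ref{ren}) with $\beta=\theta-2$ and $y(1)=1$, and use $\Gamma(3-\theta)=\Gamma(4-\theta)/(3-\theta)$. For $\theta=3$, apply Lemma \ref{prop}(iii).
\end{proof}

\subsection{The case $\rho>1$}

No condition on the tails is needed in this case.

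\begin{theorem}\label{t4}
Let $\rho>1$. Then $a(z)=z$ has a unique root $z_2\in(0,1)$, and
\[
\lim_{N\to\infty}z_2^{-N}\Big[\PL(N)-\Big(1-\frac1\rho\Big)\Big]
=\frac{(1-z_2)[1-a'(z_2)]E[V]}{z_2\,\rho E[S]\,[1-\nu(z_2)]}.
\]
\end{theorem}

\begin{proof}
The root exists because $h(0)<1<h(1)$. By (\ref{tilt}), $S_u(N)\sim K(z_2)z_2^{1-N}/(1-z_2)$. Now use (\ref{sup}), (\ref{K}) and $\rho^2/\lambda=\rho E[S]$.
\end{proof}

\section{The standard M/G/1/N and GI/M/1/N queues}

Removing the vacations changes only the sequence $g$.

\begin{theorem}
Theorems \ref{t1}(ii), \ref{t2}, \ref{t3} and \ref{t4} hold for the M/G/1/N queue without vacations, under the same hypotheses on $S$, after the substitutions $\nu(z)=z$, $E[V]=1/\lambda$, $R_V=\infty$ and $c_V=0$.
\end{theorem}

\begin{proof}
An idle period has mean $1/\lambda$ and ends with one customer present. So the proof of Lemma \ref{loss} applies with $Y^+=1$, $\kappa=1$ and $g=(1,0,0,\dots)$. The substitutions preserve (\ref{gf}), and $\bar g=0$. The four proofs then apply unchanged.
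\end{proof}

\begin{remark}
Consider the GI/M/1/N queue with interarrival times distributed as $S$ and service rate $\lambda$, whose traffic intensity is $1/\rho$. By a known duality \cite{Miy,Bai}, its loss probability $\tilde P_{\rm loss}(N)$ equals $\pi_0$ for the M/G/1/$(N+1)$ queue. Hence $\tilde P_{\rm loss}(N)=1/S_u(N+1)$, where $u=a+h*u$. For $\rho<1$ this gives $\tilde P_{\rm loss}(N)-(1-\rho)\sim(1-\rho)^2\bar u_N$. The estimates of $S_u$ and $\bar u$ above therefore give the rates for this queue too, under the same hypotheses on $S$.
\end{remark}

\section{Conclusions}

The cases differ only in the mass and mean of the rescaled kernel of (\ref{ren}). Theorems \ref{t1}(ii), \ref{t3}(i) and \ref{t4} are the single limit (\ref{tilt}), with $\zeta>1$, $\zeta=1$ and $\zeta<1$. Theorem \ref{t3}(ii) is its counterpart for infinite mean. Theorems \ref{t1}(i) and \ref{t2}, one about light tails and one about heavy tails, both come from a kernel of mass less than one, for which the solution follows the forcing term.

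\appendix
\section{Appendix}

A positive sequence is regularly varying of index $\gamma$ if $w_n\sim n^\gamma L(n)$ for a slowly varying function $L$. We use two standard facts \cite[Theorem 1.5.2 and Proposition 1.5.10]{BGT}.
\begin{description}
\item[(R1)] As $n\to\infty$, $w_m/w_n-(m/n)^\gamma\to0$ uniformly in $n/2\le m\le n$.
\item[(R2)] If $\gamma<-1$, then $\bar w_n\sim nw_n/(-\gamma-1)$.
\end{description}

\begin{lemma}\label{mixed}
Let $T\geq0$ satisfy $P(T>x)/(x^{-\alpha}L(x))\to b\in[0,\infty)$, where $\alpha>1$ and $L$ is slowly varying. Let $p_n$ be the probability that an independent Poisson process of rate $\lambda$ has more than $n$ points in $[0,T]$. Put $\ell_n=(n/\lambda)^{-\alpha}L(n/\lambda)$. Then $p_n/\ell_n\to b$ and $\bar p_n/(n\ell_n)\to b/(\alpha-1)$.
\end{lemma}

\begin{proof}
We have $p_n=P(T>\tau_{n+1})$, where $\tau_{n+1}$ is the $(n+1)$st point. Fix $\varepsilon\in(0,1)$. By Chernoff's bound, $P(|\lambda\tau_{n+1}-n|>\varepsilon n)$ is exponentially small in $n$, and so is $o(\ell_n)$. Hence
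\[
P\big(T>(1+\varepsilon)n/\lambda\big)-o(\ell_n)\le p_n\le P\big(T>(1-\varepsilon)n/\lambda\big)+o(\ell_n).
\]
Divide by $\ell_n$, and let $n\to\infty$ and then $\varepsilon\to0$. The second limit follows from the first and (R2).
\end{proof}

\begin{definition}\label{delta}
A $\Delta(r)$-domain is a set $\{z:|z|<\hat r,\ z\neq r,\ |\arg(z-r)|>\psi\}$, where $\hat r>r$ and $0<\psi<\pi/2$.
\end{definition}

\begin{lemma}\label{transfer}
Let $G(z)=\sum_n G_nz^n$ be analytic in a $\Delta(r)$-domain, in which $G(z)\sim C(1-z/r)^{-\theta}$ as $z\to r$, with $C,\theta>0$. Then $r^nG_n\sim Cn^{\theta-1}/\Gamma(\theta)$.
\end{lemma}

\begin{proof}
Rescale so that $r=1$. The $n$th coefficient of $(1-z)^{-\theta}$ is $\Gamma(n+\theta)/(n!\,\Gamma(\theta))\sim n^{\theta-1}/\Gamma(\theta)$. So it suffices to show that $\phi(z)=G(z)-C(1-z)^{-\theta}$ has coefficients $\phi_n=o(n^{\theta-1})$.

For some $\delta>0$, the domain contains the disc of radius $\delta|1-z|$ about every $z$ with $|z|<1$. Since $\phi(z)=o(|1-z|^{-\theta})$, Cauchy's estimate gives, for each $\varepsilon>0$, a constant $M$ such that
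\[
|\phi'(z)|\le\varepsilon|1-z|^{-\theta-1}+M\qquad(|z|<1).
\]
On the circle $z=(1-1/n)e^{it}$, $|t|\le\pi$, with $n\geq2$, we have $|1-z|\ge(1/n+|t|)/\pi$ and $|z|^{1-n}\le e$. Cauchy's formula for the coefficient of $z^{n-1}$ in $\phi'$ yields
\[
n|\phi_n|\le\frac e{2\pi}\int_{-\pi}^{\pi}|\phi'(z)|\,dt\le\frac{e\pi^\theta}{\theta}\,\varepsilon n^\theta+eM .
\]
Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

Both lemmas are known. See \cite{AKS} for much more general results on Poisson sampling at heavy-tailed times. Lemma \ref{transfer} is a special case of the transfer theorem of Flajolet and Odlyzko \cite[Chapter VI]{FS}.

\end{document}
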